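# Smoothing with the rate $N^{-3/2}$ for arbitrary prox-functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's smoothing technique solves convex problems with max-structure at the rate $O(1/N)$, where $N$ is the number of matrix-vector products. It works for any norms and prox-functions. The faster rate $\tilde O(N^{-3/2})$ is known for two particular bilinear games, in which a simplex plays against a simplex or a Euclidean ball. We obtain this rate when one feasible set is a simplex and the other set, its norm and its prox-function are arbitrary. The method is randomized and admits smooth terms for both players. Its efficiency estimate contains no dimension other than that of the simplex. The exponent $3/2$ is optimal. In this generality it cannot be attained by deterministic methods, for which $1/N$ is optimal up to logarithms.

**Keywords:** Non-smooth optimization, smoothing, matrix games, oracle complexity, randomized methods.

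## 1 Introduction

**Motivation.** Consider the problem of minimizing
$$f(x)=\hat f(x)+\max_{u\in Q_2}\{\langle Ax,u\rangle-\hat\phi(u)\}$$
over a set $Q_1$, where $\nabla\hat f$ has Lipschitz constant $M$. Suppose each $Q_i$ has a prox-function with convexity parameter $\sigma_i$ and range $D_i$. Nesterov [9, Theorem 3] proved that $N$ iterations of his method give a primal-dual pair with duality gap at most
$$\frac{4\|A\|}{N+1}\sqrt{\frac{D_1D_2}{\sigma_1\sigma_2}}+\frac{4MD_1}{\sigma_1(N+1)^2}.\tag{1.1}$$
Each iteration needs one product with $A$ and one with $A^*$. Nemirovski's prox-method [8] also has the rate $1/N$. When both norms are Euclidean, deterministic first-order methods cannot do better [10].

The situation changes if $Q_2$ is a simplex. Karmarkar, O'Carroll and Sidford [4, 5] showed that bilinear games can then be solved with $\tilde O(\epsilon^{-2/3})$ products, provided that $Q_1$ is a simplex or a Euclidean ball (see also [6] for the ball). The exponent is optimal for deterministic methods [7] and for randomized ones [17]. The method of [5] approximates $A$ in a weighted Frobenius norm, and relies on the local Euclidean structure of these two sets. Estimate (1.1), in contrast, knows nothing about $Q_1$ except the ratio $D_1/\sigma_1$. To our knowledge, no faster rate has been published under this assumption alone.

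We prove such a rate. Let $Q_2$ be the simplex in $R^m$, let $\hat\phi$ be linear for the moment, and put $\Lambda=\ln(4mN/p)$. With probability at least $1-p$, our method attains the gap
$$O\left(\frac{\|A\|\ln m}{N^{3/2}}\sqrt{\frac{\Lambda D_1}{\sigma_1}}+\frac{MD_1}{\sigma_1N^2}\right)\tag{1.2}$$
using $N$ gradients of $\hat f$ and $O(\Lambda N+\Lambda^3)$ products. The set $Q_1$, its norm and its prox-function are arbitrary. The roles of the players can be exchanged. Hence we also improve (1.1) whenever $Q_1$ is a simplex, with no additional assumptions on $Q_2$ and $\hat\phi$.

No refinement of the deterministic methods can give (1.2). We exhibit matrix games that require $T$ products deterministically, while our method needs $\tilde O(T^{2/3})$. As in [5], we count only oracle calls, and we do not claim a better arithmetic complexity.

**Contents.** In Section 2 we show that a small sample of rows of $A$ is a good preconditioner for the smoothed function near a fixed point, in any norm. The proof uses Zhang's construction of nets from mistake bounds [18], in a multi-scale argument related to [12, 14]. For preconditioning by random sketches, see [11].

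In Section 3 we construct an outer scheme for which the samples of all iterations together contain few rows. It is a proximal version of the exponential method of multipliers [15], with averaging as in [9]. The restriction to regions where the Hessian is stable comes from [2, 5], and the damping of steps from [1].

In Section 4 we prove the main theorem and give examples. There we must make the trajectory independent of the sample. We do so by randomly shifted rounding, an idea of Saks and Zhou [13]; a related way of reusing samples appears in [3]. Section 5 discusses the cost of an iteration and shows that randomization is necessary.

**Notation.** $E$ is a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The symbols $\|\cdot\|_1$ and $\|\cdot\|_\infty$ denote the usual coordinate norms, and $\Delta_m$ is the standard simplex. Maxima, minima, exponentials and inequalities of vectors are componentwise. For positive $u\in\Delta_m$, $u'\in\Delta_m$ and $r\in R^m$ put
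$$(u\star r)^{(i)}=\frac{u^{(i)}e^{r^{(i)}}}{\langle u,e^r\rangle},\qquad \mathrm{KL}(u',u)=\sum_i u'^{(i)}\ln\frac{u'^{(i)}}{u^{(i)}}.$$
We use the standard inequalities
$$\mathrm{KL}(u',u)\ge\tfrac12\|u'-u\|_1^2,\qquad \mathrm{KL}(u',u)\ge\sum_i\left(\sqrt{u'^{(i)}}-\sqrt{u^{(i)}}\right)^2.\tag{1.3}$$

Let $R$ be continuous and strongly convex with parameter $\lambda$ on a compact convex set $C$. By [9, Theorem 1], the function $R^*(s)=\max_{z\in C}\{\langle s,z\rangle-R(z)\}$ is differentiable, its gradient is the maximizer, and
$$\|\nabla R^*(s)-\nabla R^*(s')\|\le\tfrac1\lambda\|s-s'\|_*.\tag{1.4}$$
In particular, $\|u\star r-u\star r'\|_1\le\|r-r'\|_\infty$.

## 2 Sampled approximations of smoothed functions

We study the saddle point problem for
$$\Phi(x,u)=\hat f(x)+h(x)+\langle Ax,u\rangle-\hat\phi(u),\qquad x\in Q_1,\quad u\in\Delta_m.\tag{2.1}$$
Its primal and adjoint objectives are $f(x)=\max_{u\in\Delta_m}\Phi(x,u)$ and $\phi(u)=\min_{x\in Q_1}\Phi(x,u)$. Our assumptions are as follows.

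- $Q_1\subset E$ is compact and convex. Its prox-function $d_1$ is continuous and strongly convex, with $\min d_1=0$ and $\max d_1\le D_1$, where $D_1>0$. We scale $d_1$ so that $\sigma_1=1$.
- $m\ge3$, and $D_2=\ln m$.
- $h$ is a known continuous convex function on $Q_1$.
- $\hat f$ and $\hat\phi$ are convex and are given by gradient oracles. Their gradients have Lipschitz constants $M_1$ and $M_2$ with respect to $\|\cdot\|$ and $\|\cdot\|_1$.
- The rows $a_i$ of $A$ satisfy $\|A\|=\max_i\|a_i\|_*\le G$, where $G>0$.

The operator is accessible only through *products* $Ax$ and $A^*u$. Note that one row of $A$ costs one product.

Each iteration of our method solves an auxiliary problem
$$\min_{z\in C}\{\psi(z)+q(z)\},\qquad q(z)=\ln\langle\pi,e^{B(z-z^\circ)}\rangle.\tag{2.2}$$
Here $C\subset E$ is compact and convex, $z^\circ\in C$, and $\psi$ is continuous and strongly convex on $C$ with parameter $\lambda$. The vector $\pi\in\Delta_m$ is positive. For some $\kappa>0$, the rows $b_i$ of $B$ satisfy
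$$B^*\pi=0,\qquad \|b_i\|_*^2\le\lambda\kappa,\qquad \|B(z-z')\|_\infty\le1\quad\forall z,z'\in C.\tag{2.3}$$
Let $z^*$ be the solution of (2.2), and define
$$R(z)=\psi(z)-\psi(z^*)+\langle\nabla q(z^*),z-z^*\rangle.$$
This function is strongly convex with parameter $\lambda$. By the optimality condition, $\min_CR=R(z^*)=0$.

We first show that points with small $R(z)$ have short descriptions. A *word* is a finite, possibly empty, sequence $c=(c_1,\dots,c_T)$ of vectors from $\{\pm b_1,\dots,\pm b_m\}$. For $\tau>0$ put
$$z_\tau(c)=\nabla R^*\left(\tfrac\tau\kappa(c_1+\dots+c_T)\right).$$

**Lemma 1** *For any $z\in C$ and $\tau>0$ there is a word $c$ of length at most $2\kappa R(z)/\tau^2$ such that $\|B(z-z_\tau(c))\|_\infty\le\tau$.*

**Proof:**
The function $P(s)=R(z)+R^*(s)-\langle s,z\rangle$ is non-negative, and $P(0)=R(z)$. Start from the empty word. Suppose the current word does not give the required accuracy, and let $s=\frac\tau\kappa\sum_t c_t$. Then some letter $b$ satisfies $\langle b,z-\nabla R^*(s)\rangle>\tau$. By (1.4) and (2.3),
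$$P\left(s+\tfrac\tau\kappa b\right)\le P(s)-\frac{\tau^2}\kappa+\frac{\tau^2\|b\|_*^2}{2\lambda\kappa^2}\le P(s)-\frac{\tau^2}{2\kappa}.$$
Append $b$ to the word. This can happen at most $2\kappa R(z)/\tau^2$ times. $\square$

Fix $\Lambda\ge\ln(4m)$ and an integer $J\ge1$. Let $\omega_1,\dots,\omega_m$ be independent and uniform on $[0,1]$. Define
$$K=2^{17}J\Lambda(\kappa+1),\qquad \nu^{(i)}=\begin{cases}\max\{\pi^{(i)},1/K\},&\omega_i\le K\pi^{(i)},\\0,&\text{otherwise.}\end{cases}\tag{2.4}$$
For non-negative $\mu\in R^m$ write $|x|_\mu^2=\sum_i\mu^{(i)}\langle b_i,x\rangle^2$ and $\mu(I)=\sum_{i\in I}\mu^{(i)}$. The seminorm $|\cdot|_\nu$ involves only the *sampled* rows, those with $\omega_i\le K\pi^{(i)}$.

**Lemma 2** *Let the data of (2.2) be fixed. With probability at least $1-(3J+2)e^{-4\Lambda}$ the following holds: $\|\nu\|_1\le3$, and for all $z,z'\in C$ and both choices $(\mu,\mu')=(\pi,\nu)$ and $(\mu,\mu')=(\nu,\pi)$,*
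$$|z-z'|_\mu^2\le43\,|z-z'|_{\mu'}^2+\tfrac1{20}\left(R(z)+R(z')\right)+3\cdot4^{-J}.\tag{2.5}$$

**Proof:**
Each $K\nu^{(i)}$ has mean $K\pi^{(i)}$ and is either a constant or a Bernoulli variable. Hence, for a fixed set $I$,
$$\mathbb E\,e^{K\nu(I)}\le e^{2K\pi(I)},\qquad \mathbb E\,e^{-K\nu(I)}\le e^{-K\pi(I)/2}.$$
By Markov's inequality, with probability at least $1-2e^{-t}$ both choices of $(\mu,\mu')$ satisfy
$$\mu(I)\le2\mu'(I)+2t/K.\tag{2.6}$$
For $I=\{1,\dots,m\}$ and $t=4\Lambda$ this gives $\|\nu\|_1\le3$.

Let $\tau$ run through $2^{-1},\dots,2^{-J}$. For every $\tau$ and every pair of words $c,c'$ of total length $T\ge1$, apply (2.6) with $t=5T\Lambda$ to
$$I(\tau,c,c')=\left\{i:\ |\langle b_i,z_{\tau/8}(c)-z_{\tau/8}(c')\rangle|>\tfrac34\tau\right\}.$$
The number of pairs of total length $T$ is at most $(T+1)(2m)^T\le e^{T\Lambda}$. Thus the probability that any of these inequalities fails is at most
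$$2J\sum_{T\ge1}e^{-4T\Lambda}\le3Je^{-4\Lambda}.$$
For $T=0$ the set is empty, so (2.6) holds with $t=0$. Assume that all these inequalities hold.

Take $z,z'\in C$. Put $\xi_i=|\langle b_i,z-z'\rangle|\le1$, $L_\tau=\{i:\xi_i>\tau\}$ and $\bar R=R(z)+R(z')$. Lemma 1 with accuracy $\tau/8$ gives words of total length at most $128\kappa\bar R/\tau^2$ such that
$$L_\tau\subseteq I(\tau,c,c')\subseteq L_{\tau/2}.$$
Therefore
$$\tau^2\mu(L_\tau)\le2\tau^2\mu'(L_{\tau/2})+1280\,\kappa\Lambda\bar R/K.$$
For any $\xi\in[0,1]$, the sums over our values of $\tau$ satisfy
$$\xi^2\le4^{-J}+4\sum_{\tau<\xi}\tau^2,\qquad \sum_{\tau<2\xi}\tau^2\le\tfrac{16}3\xi^2.$$
Consequently,
$$|z-z'|_\mu^2\le3\cdot4^{-J}+4\sum_\tau\tau^2\mu(L_\tau)\le3\cdot4^{-J}+\tfrac{128}3|z-z'|_{\mu'}^2+\frac{5120\,J\kappa\Lambda}{K}\bar R.$$
By (2.4), the last coefficient is less than $\frac1{20}$. $\square$

The error in (2.5) is measured from $z^*$, so it need not be small when $z$ is close to $z'$. Nevertheless, (2.5) ensures linear convergence, down to a negligible error, of the process
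$$\begin{aligned}z^0&=\arg\min_{z\in C}\psi(z),\\ z^{j+1}&=\arg\min_{z\in C}\left\{\psi(z)+\langle\nabla q(z^j),z\rangle+172\,|z-z^j|_\nu^2\right\}.\end{aligned}\tag{2.7}$$

**Theorem 1** *If the conclusion of Lemma 2 holds, then after $S=2^{18}J$ steps of (2.7) we have*
$$\|B(z^S-z^*)\|_\infty\le2^{12-J}\sqrt\kappa.$$

**Proof:**
For $z\in C$, the value $\langle\nabla^2q(z)x,x\rangle$ is the variance of $\langle b_i,x\rangle$ under the distribution $\pi\star B(z-z^\circ)$. By (2.3), this distribution lies between $\pi/8$ and $8\pi$, and the variance under $\pi$ equals $|x|_\pi^2$. A variance is the least mean square deviation from a constant, so
$$\tfrac18|x|_\pi^2\le\langle\nabla^2q(z)x,x\rangle\le8|x|_\pi^2.\tag{2.8}$$

Write $z=z^j$ and $z^+=z^{j+1}$. The optimality condition in (2.7), tested at $z^*$, gives
$$R(z^+)+\langle\nabla q(z)-\nabla q(z^*),z^+-z^*\rangle\le172\left(|z-z^*|_\nu^2-|z^+-z^*|_\nu^2-|z^+-z|_\nu^2\right).$$
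Let $H$ be the average of $\nabla^2q$ over the segment $[z^*,z]$. By (2.8), the scalar product on the left is
$$\begin{aligned}\langle H(z-z^*),z^+-z^*\rangle&\ge\tfrac12\langle H(z-z^*),z-z^*\rangle-\tfrac12\langle H(z^+-z),z^+-z\rangle\\&\ge\tfrac1{16}|z-z^*|_\pi^2-4|z^+-z|_\pi^2.\end{aligned}$$
Apply (2.5) to both terms. The terms with $|z^+-z|_\nu^2$ cancel, and we obtain
$$\tfrac45R(z^+)+172|z^+-z^*|_\nu^2\le\tfrac14R(z)+\left(172-\tfrac1{688}\right)|z-z^*|_\nu^2+15\cdot4^{-J}.$$
Thus $\mathcal E_j=\frac45R(z^j)+172|z^j-z^*|_\nu^2$ satisfies
$$\mathcal E_{j+1}\le(1-2^{-17})\mathcal E_j+15\cdot4^{-J}.$$

Since $z^0$ minimizes $\psi$ and $\nabla q(z^*)$ is a convex combination of the $b_i$, we have $R(z^0)\le1$. Also $|z^0-z^*|_\nu^2\le3$. Hence $\mathcal E_0\le517$ and $\mathcal E_S\le2^{21}4^{-J}$. It remains to note that
$$\|B(z^S-z^*)\|_\infty^2\le\lambda\kappa\|z^S-z^*\|^2\le2\kappa R(z^S)\le\tfrac52\kappa\,\mathcal E_S.\qquad\square$$

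## 3 Proximal scheme with a small envelope of weights

We now reduce (2.1) to $N$ problems of the form (2.2), with weights $\pi_0,\dots,\pi_{N-1}$. If the same numbers $\omega_i$ serve all of them, then the total number of sampled rows is governed by $\sum_i\max_k\pi_k^{(i)}$. Our scheme keeps this sum of order $\ln m$. It does so by penalizing each component of the dual point that exceeds its previous record.

Fix $N\ge1$ and $\Lambda\ge\ln(4m)$, and put
$$\begin{gathered}\lambda=\frac{D_2}{D_1},\qquad\delta=\frac{12D_2}N,\qquad\kappa=\frac N{96\Lambda D_2},\qquad\zeta=\frac1{8N^2},\\ \frac1\gamma=20G\sqrt{\Lambda D_1N}+\frac{4M_1}\lambda+4M_2.\end{gathered}\tag{3.1}$$
The scheme updates a function $\Psi_k$ and its minimizer $z_k$ on $Q_1$. Denote
$$V_k(x)=\Psi_k(x)-\Psi_k(z_k),\qquad C_k=\{x\in Q_1:V_k(x)\le\delta\}.$$
Initially $\Psi_0=\lambda d_1$, $x_0=z_0$, $\Gamma_0=0$ and $u_0=\bar u_0=w_0=(\frac1m,\dots,\frac1m)$.

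**Scheme (3.2). For** $k=0,\dots,N-1$ **do**

1. Let $t_k$ be the number of earlier *full* iterations, that is, of $j<k$ with $\beta_j=s_j$. Put
$$s_k=\gamma(t_k+1),\qquad y_k=\frac{\Gamma_kx_k+s_kz_k}{\Gamma_k+s_k},\qquad v_k=\frac{\Gamma_k\bar u_k+s_ku_k}{\Gamma_k+s_k},$$
$$l_k(x)=\hat f(y_k)+\langle\nabla\hat f(y_k),x-y_k\rangle+h(x),\qquad g_k(x)=Ax-\nabla\hat\phi(v_k).$$

2. Let $\pi(\alpha)=u_k\star\alpha g_k(z_k)$ and $e_k(\alpha)=\sum_i\left(\frac1{32}\pi^{(i)}(\alpha)-u_k^{(i)}\right)_+$. If $e_k(s_k)\le\delta$, put $\alpha_k=s_k$. Otherwise let $\alpha_k$ be the smallest positive root of $e_k(\alpha)=\delta$. Put $\pi_k=\pi(\alpha_k)$.

3. Consider problem (2.2) with $C=C_k$, $z^\circ=z_k$, $\pi=\pi_k$,
$$\psi=V_k+\alpha_k\left[l_k+\langle A^*\pi_k,\cdot\rangle\right],$$
and the operator $B_k$ with rows $\alpha_k(a_i-A^*\pi_k)$. Let $z_k^*$ be its solution and $r_k^*=B_k(z_k^*-z_k)$. Find $r_k$ with $\|r_k-r_k^*\|_\infty\le\zeta$, and put $\hat u_k=\pi_k\star r_k$.

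4. Let $z_{k+1}$ minimize $V_k+\alpha_k[l_k+\langle A^*\hat u_k,\cdot\rangle]$ on $C_k$. Let $\theta_k$ be the largest $\theta\in(0,1]$ for which $z_{k+1}$ minimizes $V_k+\theta\alpha_k[l_k+\langle A^*\hat u_k,\cdot\rangle]$ on $Q_1$. Put
$$\beta_k=\theta_k\alpha_k,\qquad\Psi_{k+1}=\Psi_k+\beta_k\left[l_k+\langle A^*\hat u_k,\cdot\rangle\right].$$

5. Put $\tilde u_k=u_k\star\beta_kg_k(z_{k+1})$ and $w_{k+1}=\max\{w_k,\tilde u_k\}$. Let $u_{k+1}\in\Delta_m$ be proportional to $\tilde u_k+\min\{\tilde u_k,w_k\}$.

6. Put
$$\Gamma_{k+1}=\Gamma_k+\beta_k,\qquad x_{k+1}=\frac{\Gamma_kx_k+\beta_kz_{k+1}}{\Gamma_{k+1}},\qquad\bar u_{k+1}=\frac{\Gamma_k\bar u_k+\beta_k\hat u_k}{\Gamma_{k+1}}.$$

The root in Step 2 exists in $(0,s_k)$, since $e_k$ is continuous and $e_k(0)=0$. In Step 4, the constraint $V_k\le\delta$ has the Slater point $z_k$. If $\chi\ge0$ is its Lagrange multiplier, then $\theta=1/(1+\chi)$ is admissible. The admissible set is closed in $(0,1]$, so $\theta_k$ is well defined. By complementary slackness,
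$$\theta_k<1\quad\Longrightarrow\quad V_k(z_{k+1})=\delta.\tag{3.3}$$
Finally, each $\Psi_k$ is strongly convex with parameter $\lambda$, so $V_k(x)\ge\frac\lambda2\|x-z_k\|^2$.

**Lemma 3** *The data of Step 3 satisfy (2.3). Moreover, $\hat u_k\ge\pi_k/8$ and*
$$\ln\langle u_k,e^{\beta_kg_k(z_{k+1})}\rangle\le\beta_k\langle g_k(z_{k+1}),\hat u_k\rangle-\theta_k\mathrm{KL}(\hat u_k,u_k)+\frac1{2N}.\tag{3.4}$$

**Proof:**
By construction, $B_k^*\pi_k=0$. Since $\alpha_k\le\gamma N$, the squared norms of the rows of $B_k$ are at most $4\gamma^2N^2G^2\le\lambda\kappa$. For $x\in C_k$ we get
$$\|B_k(x-z_k)\|_\infty\le\sqrt{2\kappa\delta}\le\tfrac12.$$
This proves (2.3). It also shows that $\|r_k\|_\infty\le1$, whence $\hat u_k\ge e^{-2}\pi_k\ge\pi_k/8$.

The points $z_k^*$ and $z_{k+1}$ minimize $\psi+\langle B_k^*(\pi_k\star r),\cdot\rangle$ on $C_k$ for $r=r_k^*$ and $r=r_k$ respectively. By (1.4), $\|z_{k+1}-z_k^*\|\le\zeta\sqrt{\kappa/\lambda}$. So the vector $\varepsilon=r_k-B_k(z_{k+1}-z_k)$ satisfies
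$$\|\varepsilon\|_\infty\le(1+\kappa)\zeta\le\frac1{4N}.$$

Put $g=g_k(z_{k+1})$. The vectors $B_k(z_{k+1}-z_k)$ and $\alpha_kA(z_{k+1}-z_k)$ differ by a vector with equal components. Hence $\hat u_k=u_k\star(\alpha_kg+\varepsilon)$, and
$$\ln\langle u_k,e^{\alpha_kg+\varepsilon}\rangle=\langle\alpha_kg+\varepsilon,\hat u_k\rangle-\mathrm{KL}(\hat u_k,u_k).$$
Removing $\varepsilon$ changes each side by at most $\frac1{4N}$. Now (3.4) follows from Jensen's inequality $\ln\langle u_k,e^{\theta_k\alpha_kg}\rangle\le\theta_k\ln\langle u_k,e^{\alpha_kg}\rangle$. $\square$

The next statement handles the smooth terms when the actual step $\beta_k$ is shorter than the planned step $s_k$.

**Lemma 4** *Let $F$ be convex, with $M$-Lipschitz gradient, on a convex set containing $x,z,z'$. Let $\Gamma\ge0$, $0<\beta\le s$ and $s^2\le2\gamma(\Gamma+s)$. Then for $y=\frac{\Gamma x+sz}{\Gamma+s}$ and $x'=\frac{\Gamma x+\beta z'}{\Gamma+\beta}$ we have*
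$$(\Gamma+\beta)F(x')\le\Gamma F(x)+\beta\left[F(y)+\langle\nabla F(y),z'-y\rangle\right]+\tfrac\beta s\gamma M\|z'-z\|^2.$$

**Proof:**
Put $\tilde x=\frac{\Gamma x+sz'}{\Gamma+s}$, so that $\tilde x-y=\frac s{\Gamma+s}(z'-z)$. Smoothness and convexity give
$$(\Gamma+s)F(\tilde x)\le\Gamma F(x)+s\left[F(y)+\langle\nabla F(y),z'-y\rangle\right]+\gamma M\|z'-z\|^2.$$
Since $(\Gamma+\beta)x'=(1-\frac\beta s)\Gamma x+\frac\beta s(\Gamma+s)\tilde x$, the claim follows by convexity. $\square$

**Theorem 2** *For any admissible choice of the vectors $r_k$, scheme (3.2) ensures*
$$0\le f(x_N)-\phi(\bar u_N)\le\frac{24D_2}{\gamma N^2},\qquad\sum_{i=1}^m\max_{0\le k<N}\pi_k^{(i)}\le832D_2.\tag{3.5}$$

**Proof:**
Denote
$$P_k=V_k(z_{k+1}),\quad U_k=\theta_k\mathrm{KL}(\hat u_k,u_k),\quad W_k=\|w_k\|_1,\quad Z=\sum_k\beta_k\langle Az_{k+1},\hat u_k\rangle.$$
All sums in $k$ run from $0$ to $N-1$. The full iterations alone give $\Gamma_k\ge\frac\gamma2t_k(t_k+1)$. Hence $s_k^2\le2\gamma(\Gamma_k+s_k)$, and Lemma 4 applies. Fix $x\in Q_1$ and $u\in\Delta_m$.

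*Primal estimate.* Step 4 gives
$$\Psi_{k+1}(z_{k+1})=\Psi_k(z_k)+P_k+\beta_k\left[l_k(z_{k+1})+\langle Az_{k+1},\hat u_k\rangle\right].$$
Since $l_k\le\hat f+h$ and $\lambda d_1\le D_2$, summation yields
$$\sum_k\left[P_k+\beta_kl_k(z_{k+1})\right]+Z\le\Psi_N(x)\le D_2+\Gamma_N\left[(\hat f+h)(x)+\langle Ax,\bar u_N\rangle\right].$$
Apply Lemma 4 to $\hat f$ with the points $x_k,z_k,z_{k+1}$. Its last term is at most $2\gamma M_1P_k/\lambda\le P_k/2$. Using also the convexity of $h$, we get
$$\Gamma_N\left[(\hat f+h)(x_N)-(\hat f+h)(x)-\langle Ax,\bar u_N\rangle\right]+Z+\tfrac12\sum_kP_k\le D_2.\tag{3.6}$$

*Dual estimate.* The components of $\tilde u_k+\min\{\tilde u_k,w_k\}$ are $\tilde u_k^{(i)}(1+w_k^{(i)}/w_{k+1}^{(i)})$. Their sum is $2-(W_{k+1}-W_k)\ge1$. In particular, $u_{k+1}\le2w_{k+1}$. The inequalities $1+t\ge2\sqrt t$ and $-\ln(1-t)\ge t$ give
$$\ln u_{k+1}^{(i)}\ge\ln\tilde u_k^{(i)}+\tfrac12\ln\frac{w_k^{(i)}}{w_{k+1}^{(i)}}+\tfrac12(W_{k+1}-W_k).$$
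By (3.4),
$$\ln\tilde u_k^{(i)}\ge\ln u_k^{(i)}+\beta_k\left[g_k^{(i)}(z_{k+1})-\langle g_k(z_{k+1}),\hat u_k\rangle\right]+U_k-\frac1{2N}.$$
Sum these inequalities in $k$, and average them in $i$ with the weights $u^{(i)}$. Since $u_0^{(i)}=w_0^{(i)}=\frac1m$ and $u_N^{(i)},w_N^{(i)}\le1$, we obtain
$$\sum_k\beta_k\langle g_k(z_{k+1}),u-\hat u_k\rangle+\sum_kU_k+\tfrac12(W_N-1)\le\tfrac32D_2+\tfrac12\le2D_2.$$

Now apply Lemma 4 to $\hat\phi$ with the points $\bar u_k,u_k,\hat u_k$. By (1.3) and $\beta_k/s_k\le\theta_k$, its last term is at most $2\gamma M_2U_k\le U_k/2$. Hence, by convexity,
$$\Gamma_N\left[\hat\phi(\bar u_N)-\hat\phi(u)\right]\le\sum_k\beta_k\langle\nabla\hat\phi(v_k),\hat u_k-u\rangle+\tfrac12\sum_kU_k.$$
The last two inequalities imply
$$\Gamma_N\left[\langle Ax_N,u\rangle-\hat\phi(u)+\hat\phi(\bar u_N)\right]-Z+\tfrac12\sum_kU_k+\tfrac12(W_N-1)\le2D_2.\tag{3.7}$$

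*Counting the iterations.* Add (3.6) and (3.7), and maximize in $x$ and $u$:
$$\Gamma_N\left[f(x_N)-\phi(\bar u_N)\right]+\tfrac12\sum_k(P_k+U_k)+\tfrac12(W_N-1)\le3D_2.\tag{3.8}$$
All three terms on the left are non-negative.

We claim that $P_k+U_k\ge\delta$ whenever iteration $k$ is not full. If $\theta_k<1$, this follows from (3.3). Otherwise $\theta_k=1$ and $\alpha_k<s_k$, so $e_k(\alpha_k)=\delta$. For every $i$ with $\pi_k^{(i)}>32u_k^{(i)}$, Lemma 3 gives $\hat u_k^{(i)}>4u_k^{(i)}$, and therefore
$$\left(\sqrt{\hat u_k^{(i)}}-\sqrt{u_k^{(i)}}\right)^2\ge\tfrac14\hat u_k^{(i)}\ge\tfrac1{32}\pi_k^{(i)}.$$
By (1.3), $U_k\ge e_k(\alpha_k)=\delta$, which proves the claim.

In view of (3.8), at most $6D_2/\delta=N/2$ iterations are not full. Thus $\Gamma_N\ge\gamma N^2/8$, and (3.8) gives the first bound in (3.5). It also gives $W_N\le7D_2$. Since $u_k\le2w_N$ and $e_k(\alpha_k)\le\delta$ for all $k$,
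$$\sum_i\max_k\pi_k^{(i)}\le32(2W_N+N\delta)\le832D_2.\qquad\square$$

## 4 Main theorem and application examples

Lemma 2 concerns a fixed auxiliary problem. If we simply solved Step 3 by (2.7), then the later problems would depend on the sample, and the lemma would not apply. We remove this dependence by rounding.

Fix $p\in(0,1)$, and put
$$\Lambda=\ln\frac{4mN}p,\qquad J=\lceil6\Lambda\rceil+16.$$
Before the first iteration, draw the numbers $\omega_1,\dots,\omega_m$ of Section 2. Independently, draw $\rho_0,\dots,\rho_{N-1}$, independent and uniform on $[0,\zeta)$. We implement Step 3 as follows.

**Procedure (4.1).**

a) Compute and store those rows $a_i$ with $\omega_i\le K\pi_k^{(i)}$ that are not stored yet. If this would bring the number of stored rows above $1664KD_2+\Lambda$, stop and report failure.

b) Make $S=2^{18}J$ steps of (2.7).

c) Obtain $r_k$ by rounding every component of $B_k(z^S-z_k)$ down to the grid $\rho_k+\zeta\mathbb Z$.

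**Theorem 3** *Scheme (3.2) with procedure (4.1) uses at most $N$ gradients of each of $\hat f$ and $\hat\phi$, and $O(\Lambda N+\Lambda^3)$ products, where the implied constant is absolute. With probability at least $1-p$ it returns $x_N\in Q_1$ and $\bar u_N\in\Delta_m$ such that*
$$0\le f(x_N)-\phi(\bar u_N)\le\frac{480\,GD_2\sqrt{\Lambda D_1}}{N^{3/2}}+\frac{96\,(M_1D_1+M_2D_2)}{N^2}.\tag{4.2}$$
*In particular, the number of products needed for the gap $\epsilon$ is*
$$O\left(\Lambda^2\left(\frac{G\sqrt{D_1}}\epsilon\right)^{2/3}+\Lambda\sqrt{\frac{M_1D_1+M_2D_2}\epsilon}+\Lambda^3\right).\tag{4.3}$$

**Proof:**
One gradient of $q$ costs two products, and the seminorm in (2.7) is determined by the stored rows and $A^*\pi_k$. Thus each iteration needs $O(J)=O(\Lambda)$ products, apart from the stored rows. The rows cost $O(KD_2+\Lambda)=O(\Lambda N+\Lambda^3)$ products in total.

For the analysis, consider the *ideal run* of (3.2), in which $r_k$ is obtained by rounding the exact vector $r_k^*$ down to the same grid $\rho_k+\zeta\mathbb Z$. Theorem 2 applies to this run. Its $k$th auxiliary problem is determined by $\rho_0,\dots,\rho_{k-1}$, so it is independent of $\omega$ and $\rho_k$. We define three bad events in terms of the ideal run.

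1. *The conclusion of Lemma 2 fails for some auxiliary problem.* Condition on $\rho$. Since $\Lambda\ge\ln12$, we have $3J+2\le e^{2\Lambda}$. So this event has probability at most $Ne^{-2\Lambda}\le p/4$.

2. *For some $k$, a component of $r_k^*$ is within the distance $2^{12-J}\sqrt\kappa$ of the $k$th grid.* Since $\rho_k$ is independent of $r_k^*$ and $\kappa\le N$, the probability is at most
$$Nm\cdot\frac{2^{13-J}\sqrt N}\zeta=2^{16-J}mN^{7/2}\le mN^{7/2}e^{-4\Lambda}\le p/4.$$

3. *More than $1664KD_2+\Lambda$ indices satisfy $\omega_i\le K\max_k\pi_k^{(i)}$.* Given $\rho$, the number $X$ of such indices is a sum of independent Bernoulli variables. By (3.5), its mean is at most $832KD_2$. Hence $\mathbb E\,e^X\le e^{1664KD_2}$, and the probability is at most $e^{-\Lambda}\le p/4$.

Suppose none of these events occurs. We show by induction that the actual run coincides with the ideal one. If the runs agree before iteration $k$, then they have the same $k$th auxiliary problem. Since event 3 does not occur, the procedure does not stop. Since event 1 does not occur, Theorem 1 gives
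$$\|B_k(z^S-z_k)-r_k^*\|_\infty\le2^{12-J}\sqrt\kappa.$$
Since event 2 does not occur, these two vectors are rounded to the same $r_k$. The rest of the iteration is determined by $r_k$, which completes the induction.

Now (4.2) follows from (3.5) and (3.1). Choosing the least $N$ for which its right-hand side is at most $\epsilon$, and using $D_2\le\Lambda$, we get (4.3). $\square$

For general $\sigma_1$, replace $D_1$ by $D_1/\sigma_1$. This gives (1.2).

The exponent $2/3$ in (4.3) cannot be reduced. Wu and Fang [17, Corollary 3.3] consider bilinear games between the unit Euclidean ball and a simplex, with $G=1$ and dimensions of order $\epsilon^{-2/3}$. They show that for small $\epsilon$, any randomized method attaining the gap $\epsilon$ with probability $2/3$ on all such games needs
$$\Omega\left(\frac{\epsilon^{-2/3}}{\ln^2(1/\epsilon)\,\ln\ln(1/\epsilon)}\right)$$
products.

### 4.1 Matrix games

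Let $Q_1=\Delta_n$, with the norm $\|\cdot\|_1$ and the entropy prox-function, and let $\Phi(x,u)=\langle Ax,u\rangle$. Then $D_1=\ln n$, and $G$ bounds the absolute values of the entries of $A$. The number of products is
$$O\left(\Lambda^2(\ln n)^{1/3}(G/\epsilon)^{2/3}+\Lambda^3\right).\tag{4.4}$$
Here $\Lambda$ depends on $n$ only through $\ln\ln n$. This matters when one player has exponentially many pure strategies, such as paths or matchings in a graph. We show in Section 5.2 that no deterministic method satisfies (4.4).

### 4.2 Piece-wise linear optimization

Consider
$$\min_{x\in Q_1}\Big\{h(x)+\max_{1\le i\le m}|\langle a_i,x\rangle-b^{(i)}|\Big\}.$$
This is problem (2.1) with $2m$ rows and linear $\hat\phi$. Put
$$\Theta=\frac1\epsilon\max_i\|a_i\|_*\sqrt{\frac{D_1}{\sigma_1}}.$$
Estimate (1.1) gives $O(\Theta\sqrt{\ln m})$ products. Theorem 3 gives $O(\Lambda^2\Theta^{2/3}+\Lambda^3)$, for every norm and every prox-function. Neither of them has to be separable or differentiable.

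### 4.3 Arbitrary max-structure over a simplex

Take the model of [9] with $Q_1=\Delta_n$, $n\ge3$, and the norm $\|\cdot\|_1$:
$$\min_{x\in\Delta_n}\Big\{\hat f(x)+\max_{u\in Q_2}\left[\langle Ax,u\rangle-\hat\phi(u)\right]\Big\}.$$
Here $Q_2$, its norm, its prox-function and the known continuous convex function $\hat\phi$ are arbitrary, and $D_2$, $\sigma_2$, $M$ have the same meaning as in (1.1).

Change the sign of the saddle function and exchange the players. We get problem (2.1) with the operator $-A^*$, in which $\hat\phi$ plays the role of $h$ and $\hat f$ is the smooth term on the simplex. The duality gap does not change. Thus, with $\Lambda=\ln(4nN/p)$, Theorem 3 replaces (1.1) by
$$\frac{480\,\|A\|\ln n}{N^{3/2}}\sqrt{\frac{\Lambda D_2}{\sigma_2}}+\frac{96\,M\ln n}{N^2}.$$

## 5 Implementation issues

### 5.1 Cost of an iteration

All products are taken with points of $Q_1$ and $\Delta_m$. Between the products, the method solves a scalar equation in Step 2, and explicitly given convex problems in Step 4 and in (2.7). We assume that these computations are exact. They need no oracle calls, but they are harder than the prox-steps of [9]: they have one additional convex constraint, and (2.7) contains a least-squares term formed from the sampled rows.

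Thus Theorem 3 is a result on oracle complexity. Its absolute constants are large and have not been optimized.

### 5.2 Necessity of randomization

The following resisting-oracle argument shows that the random choices in Section 4 cannot be removed. Its orthogonality conditions are of the usual kind, as in [7]. Other deterministic lower bounds that grow with the number of strategies are given in [16]. We let one *query* return both $Ax$ and $A^Tu$, for arbitrary $x$ and $u$.

**Theorem 4** *Let $T\ge1$ and $n=(8T^3)^T$. For any deterministic method that makes fewer than $T$ queries and returns $\hat x\in\Delta_n$, there is a matrix $A\in[-1,1]^{4T\times n}$ such that*
$$\|A\hat x\|_\infty-\min_{x\in\Delta_n}\|Ax\|_\infty>\frac1{3\sqrt T}.$$

**Proof:**
We may assume that there are exactly $T-1$ queries $(x_t,u_t)$. Treat $(x_T,u_T)=(\hat x,0)$ as one more query. Put $\eta=\frac1{8T^2}$, $X_t=\mathrm{span}\{x_1,\dots,x_t\}$, $X_0=\{0\}$ and $S_0=\{1,\dots,n\}$. After receiving query $t$, we choose a set $S_t$ and two vectors $y_t$, $v_t$.

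By Auerbach's lemma, $X_t$ has a basis of vectors with unit $\|\cdot\|_1$-norm, in which the coefficients of every $x\in X_t$ are at most $\|x\|_1$ in absolute value. Split $S_{t-1}$ into $8T^3$ equal parts. On one of them, call it $S_t$, the absolute values of the entries of all basis vectors sum to at most $T/(8T^3)=\eta$. Hence
$$\sum_{j\in S_t}|x^{(j)}|\le\eta\|x\|_1\qquad\forall x\in X_t.\tag{5.1}$$
This also holds for $t=0$.

By (5.1) for $t-1$, the indicator vector of $S_{t-1}\setminus S_t$ defines a functional of norm at most $\eta$ on $X_{t-1}$. By the Hahn–Banach theorem, there is $c_t$ with $\|c_t\|_\infty\le\eta$ such that
$$y_t=\mathbf 1_{S_{t-1}\setminus S_t}-c_t$$
is orthogonal to $X_{t-1}$.

Let $v_t$ be a vertex of the polytope
$$\{v\in[-1,1]^{4T}:\ \langle v,u_s\rangle=\langle v,v_s\rangle=0\ \ \forall s<t\}.$$
There are fewer than $2T$ equations, so at least $2T$ components of $v_t$ equal $\pm1$.

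We answer query $t$ using the matrix $\frac89\sum_{s\le t}v_sy_s^T$. By orthogonality, all answers agree with
$$A=\tfrac89\sum_{s=1}^Tv_sy_s^T.$$
The sets $S_{t-1}\setminus S_t$ are disjoint, so the entries of $A$ are at most $\frac89(1+T\eta)\le1$ in absolute value. The set $S_T$ has one element, and the corresponding column has $\|\cdot\|_\infty$-norm at most $\frac89T\eta=\frac1{9T}$.

On the other hand, (5.1) gives $\sum_t\langle y_t,\hat x\rangle\ge1-\eta-T\eta\ge\frac34$. Since the $v_t$ are orthogonal,
$$\|A\hat x\|_\infty^2\ge\frac1{4T}\cdot\frac{64}{81}\cdot2T\sum_t\langle y_t,\hat x\rangle^2\ge\frac2{9T}.$$
It remains to note that $\frac{\sqrt2}3-\frac19>\frac13$. $\square$

The problem in Theorem 4 is a matrix game with $m=8T$ rows, $G=1$ and $D_1=T\ln(8T^3)$. In these terms the lower bound on the error is
$$\frac{G\sqrt{D_1}}{3T\sqrt{\ln(8T^3)}}.$$
So for deterministic methods the first term of (1.1) is optimal up to logarithms of $m$ and $N$, even when $Q_2$ is a simplex. For $\epsilon=\frac1{3\sqrt T}$, every deterministic method needs at least $T$ products on these games. By (4.4), our method solves them with probability $2/3$ using $O(T^{2/3}\ln^{7/3}T)$ products as $T\to\infty$.
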